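# Scaling Laws Without a True Model: Size and Memorization in Agnostic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The test loss of large models is often described as a power of the sample size plus a power of the model size. Proofs of such laws typically assume that the data follow a specified model. We determine the law obeyed by the best possible algorithm without this assumption, for square-loss regression against the $s$-Hölder ball on $[0,1]^d$. Let $p=d/s$. With $n$ samples and a predictor stored in $B\le n$ bits, the minimax excess risk is additive when $p<2$. When $p>2$ it is not additive, and has order

$$n^{-2/(p+2)}+B^{-1/(p-1)}+(nB)^{-1/(2p-1)}.$$

We also determine the minimax excess risk when $B$ limits the information that the predictor retains about the label noise. As a consequence, rate-optimal learners must memorize $\Omega(n)$ bits of pure noise if and only if $p\ge3$. This includes Lipschitz regression in three dimensions. Our bounds match up to constants for all $p\ne2$, and up to logarithmic factors at $p=2$.

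## 1 Introduction

Two observations shape the current understanding of large models. Their loss falls predictably with model size and sample size [KMH+20], and is often fitted by a sum of two power laws [HBM+22]. They also retain information about individual training examples, including information that is useless for prediction [Fel20, BBF+21].

Classical nonparametric regression agrees with the first observation and gives no reason for the second. Suppose the regression function is $s$-Hölder on $[0,1]^d$, and put $p=d/s$. A predictor of $B$ bits trained on $n$ samples has optimal error $n^{-2/(p+2)}+B^{-2/p}$ (compare [Sto82, ZL18a]). Hence $n^{p/(p+2)}=o(n)$ bits always suffice.

Agnostic learning drops the assumption on the regression function. The distribution is arbitrary, and the learner must predict almost as well as the best Hölder function. For $p>2$, even the rate without a size constraint was left undetermined in [RST17]. We know of no result that identifies the size, or the memorization, that optimal agnostic learning requires in this range. This leaves the following question.

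> *When the data follow no model, how large must a predictor be, and how much noise must it memorize, to reach a given excess risk?*

We answer both parts. The new behavior comes from distributions whose labels have large means on $m\gg n$ tiny cells. A Hölder function can follow all these means, but only with amplitude $m^{-1/p}$, so it lowers the loss by about $m^{-1/p}$. The learner sees few cells, but may use a larger amplitude on them. However, it cannot tell whether a cell seen once is light and informative or heavy and noisy, so it has to store both kinds. We show that this lowers the loss by at most about $nB/m^2$. Equating the two quantities gives the term $(nB)^{-1/(2p-1)}$.

We make three contributions.

- We determine the minimax law in samples and bits, over all algorithms and architectures (Theorem 4.1). For $p>2$, a polynomially wide range of model sizes is optimal for a fixed product $nB$ (Corollary 4.3).
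- We determine the minimax law in samples and memorized information (Theorem 4.4).
- We find the size and memorization needed for the optimal rate. Both are linear in $n$ exactly when $p\ge3$ (Corollary 4.5).

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the problem and our learner, and decomposes its error. Section 4 states the results. Sections 5 and 6 bound the coarse and fine errors of the learner. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

### 2.1 Scaling Laws

The empirical laws of [KMH+20, HBM+22] have theoretical counterparts for linear and random feature models. Lin et al. [LWK+24] prove an additive law for SGD on sketched, well-specified linear regression. The analyses in [PPXP24, DLM24] also contain terms that couple width and data. These results concern a given feature map and training method.

Zhu and Lafferty [ZL18a] optimize over all estimators with a bit budget, and obtain an additive rate for well-specified Sobolev estimation. Product terms with exponent $1/(p+1)$ arise in well-specified distributed and private regression [ZL18b, CCV24]. Our information law has that exponent for $p<2$, and the exponent $1/(2p-1)$ for $p>2$.

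### 2.2 Agnostic Regression

The closest work on our problem is by Rakhlin, Sridharan and Tsybakov [RST17]. For classes with entropy $\epsilon^{-p}$, they prove excess risk $O(n^{-2/(p+2)})$ when $p<2$ and $O(n^{-1/p})$ when $p>2$. They also give a class of this entropy with lower bound $\Omega(n^{-1/(p-1)})$. The same two exponents appear for Schatten classes of operators [RaST24]. Neither paper constrains the size or information of the predictor.

### 2.3 Memorization

Feldman [Fel20] shows that fitting rare labels is necessary under long-tailed priors. Brown et al. [BBF+21] measure memorization by the mutual information between sample and model given the distribution, and show that it must be large in certain high-dimensional tasks. Trade-offs with the sample size appear in [FKL25]. Related necessity results hold for overparameterized linear regression [CDK22], stochastic convex optimization [Liv23, ADH+24], and proper consistent learning of thresholds [BMN+18].

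In our setting the dimension is fixed, the class is compact, and the learner may output any function.

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 collects standard tools. Section 3.3 defines the problem. Section 3.4 gives the learner and its error decomposition.

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$. For a function $h$, $\|h\|$ is the $L^2$ norm under the input distribution. For vectors, $\|\cdot\|_2$ is the Euclidean norm. Mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

The dimension $d\ge1$ and smoothness $s>0$ are fixed. The letter $C$ and all hidden constants depend only on $(d,s)$. Throughout,

$$p:=d/s,\qquad q:=\max\{p/2,\ p-1\},\qquad\text{so that}\qquad 2q+1=\max\{p+1,\ 2p-1\}.$$

### 3.2 Useful Definitions and Lemmas

**Definition 3.1 (Hölder ball).** Let $\ell=\lceil s\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$ in absolute value, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$.

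We expand these functions in local polynomials.

**Definition 3.2 (Local features).** For $j\ge0$, define the following.

- $\epsilon_j:=2^{-js}$ and $m_j:=2^{jd}=\epsilon_j^{-p}$.
- $\mathcal Q_j$ is the partition of $[0,1]^d$ into $m_j$ dyadic cubes.
- With $k_0:=\binom{\ell+d}{d}$, a cube $Q\in\mathcal Q_j$ with lower corner $x_Q$ has features
$$\psi_Q(x):=k_0^{-1/2}\,\mathbf 1[x\in Q]\,\big((2^j(x-x_Q))^\alpha\big)_{|\alpha|\le\ell}\in\mathbb R^{k_0}.$$

In particular, $\|\psi_Q(x)\|_2\le\mathbf 1[x\in Q]$. Only the next two properties of $\mathcal H$ will be used.

**Lemma 3.3 (Expansion and shattering).** There are constants $A\ge1$ and $a\in(0,1/4]$ with the following properties.

- Part 1. Every $f\in\mathcal H$ has coefficients $f_Q$, with $\|f_Q\|_2\le A\epsilon_j$ for $Q\in\mathcal Q_j$, such that the functions $D_j:=\sum_{Q\in\mathcal Q_j}f_Q^\top\psi_Q$ and $f_j:=\sum_{i\le j}D_i$ satisfy $\|f-f_j\|_\infty\le A\epsilon_j$.
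- Part 2. For every $m\ge1$ there are distinct points $z_1,\dots,z_m$ on which $\mathcal H$ realizes every vector in $\{\pm am^{-1/p}\}^m$.

*Proof.* **Part 1.** On each $Q\in\mathcal Q_j$, let $f_j$ be the Taylor polynomial of $f$ of degree $\ell$ at $x_Q$, and let $f_{-1}=0$. Then $\|f-f_j\|_\infty\le C\epsilon_j$. So $D_j=f_j-f_{j-1}$ is, on each $Q\in\mathcal Q_j$, a polynomial of degree at most $\ell$ bounded by $C\epsilon_j$. Rescale $Q$ to the unit cube and use equivalence of norms on these polynomials.

**Part 2.** Let $h=1/\lceil m^{1/d}\rceil$, and take the centers of $m$ grid cubes of side $h$. Fix a smooth $\varphi$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$. Every sum $\sum_i\pm h^s\varphi((x-z_i)/h)$ has Hölder norm at most $C$, because the supports are disjoint. Since $h^s\ge2^{-s}m^{-1/p}$, scaling down proves the claim. ∎

The following inequality is a form of the bounds in [RZ16, XR17].

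**Lemma 3.4 (Correlation requires information).** Let $Z$ be a random vector with independent mean-zero coordinates in $[-b,b]$. Every bounded random vector $W$ of the same dimension satisfies

$$\mathbb E[W^\top Z]\le b\sqrt{2\,I(W;Z)\,\mathbb E\|W\|_2^2}.$$

*Proof.* For $u>0$, put $F=uW^\top Z-u^2b^2\|W\|_2^2/2$. By Hoeffding's lemma, $e^F$ has mean at most $1$ under the product of the marginals. Fact A.1 then gives $\mathbb EF\le I(W;Z)$ under the joint law. Divide by $u$ and optimize. ∎

### 3.3 Agnostic Regression

**Definition 3.5 (Learner and regret).** Let $P$ be any distribution on $[0,1]^d\times[-1,1]$, and let $L(f):=\mathbb E_P(y-f(x))^2$. The sample $S=(X,Y)$ consists of $n$ independent draws from $P$.

A learner $\mathcal A$ maps $S$, possibly at random, to a description $U$. A fixed measurable decoder maps $U$ to a predictor $\hat f$, which need not lie in $\mathcal H$. The regret is

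$$\mathsf{Reg}(\mathcal A):=\sup_P\Big(\mathbb E\,L(\hat f)-\inf_{f\in\mathcal H}L(f)\Big).$$

We measure what the learner keeps in three ways.

**Definition 3.6 (Costs).**

- $\mathsf{Size}(\mathcal A)$ is $\log_2$ of the number of possible descriptions.
- $\mathsf{Info}(\mathcal A):=\sup_PI(U;S)$.
- $\mathsf{Mem}(\mathcal A):=\sup_PI(U;Y\mid X)$.

For each cost, $\mathcal R_{\mathsf{Cost}}(n,B)$ is the infimum of the regret over learners of cost at most $B$. The infimum over all learners is $\mathcal R^*(n)$.

Once $P$ and $X$ are fixed, $Y$ is equivalent to the noise vector $(y_t-\mathbb E[y\mid x_t])_{t\in[n]}$, which is independent of all future examples. So $\mathsf{Mem}$ counts only memorized noise. Since $\mathsf{Mem}\le\mathsf{Info}\le\mathsf{Size}$,

$$\mathcal R^*(n)\le\mathcal R_{\mathsf{Mem}}(n,B)\le\mathcal R_{\mathsf{Info}}(n,B)\le\mathcal R_{\mathsf{Size}}(n,B).\tag{1}$$

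### 3.4 The Multiscale Learner and Error Decomposition

In this subsection and in Sections 5 and 6, the learner receives three independent blocks $S_1,S_2,S_3$ of $n$ samples each.

**Definition 3.7 (Parameters).** Fix an integer $J\ge1$ and the target error $\rho:=\epsilon_J^2=\epsilon_{2J}$.

- The coarse parameter set is the box $\mathcal V:=\prod_{j\le J}\prod_{Q\in\mathcal Q_j}[-A\epsilon_j,A\epsilon_j]^{k_0}$. Its dimension is $k\le2k_0\rho^{-p/2}$.
- For $v\in\mathcal V$, let $g_v:=\sum_Qv_Q^\top\psi_Q$. Then $|y-g_v(x)|\le R:=1+A\sqrt{k_0}/(1-2^{-s})$.
- Let $\tau:=(128\max_{i\ge1}i^44^{-si})^{-1}$. For $J<j\le2J$, set
$$\omega_j:=\frac1{4\min\{j-J,\ 2J+1-j\}^2},\qquad\eta_j:=\frac{\tau\epsilon_j^2}{\omega_j\rho},\qquad\kappa_j:=\eta_jm_j.$$

Note that $\sum_j\omega_j\le\pi^2/12<1$.

**Definition 3.8 (Multiscale learner).**

1. *Coarse model.* Let $\hat L$ be the empirical loss on $S_1$, and let $\lambda:=k/\rho$. Draw $v\in\mathcal V$ with density proportional to $e^{-\lambda\hat L(g_v)}$. Divide the range of each level-$j$ coordinate into $\lceil2^{(s+1)(J-j)}\rceil$ equal intervals. Round the coordinates, independently and without bias, to adjacent endpoints. Call the result $\hat v$, and put $\hat g:=g_{\hat v}$.

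2. *Corrections.* For $J<j\le2J$ and $Q\in\mathcal Q_j$, let $N_Q$ count the inputs of $S_2$ in $Q$. Set
$$\gamma_Q:=\frac{\eta_j}{N_Q/n+1/m_j},\qquad\hat c_Q:=\frac1n\sum_{(x,y)\in S_3}(y-\hat g(x))\psi_Q(x),\qquad w_Q:=\gamma_Q\hat c_Q.$$
Write $w_j:=(w_Q)_{Q\in\mathcal Q_j}$.

3. *Release.* Replace each $w_j$ by an unbiased estimate $\tilde w_j$. The *noisy learner* adds independent $\mathcal N(0,\omega_j^2\rho)$ noise to each coordinate. The *sketched learner* uses the code of Lemma 6.2.

The description $U$ consists of $\hat v$ and the released vectors or their codes. The predictor is

$$\hat f:=\hat g+\sum_{j=J+1}^{2J}\tilde h_j,\qquad\tilde h_j:=\sum_{Q\in\mathcal Q_j}\tilde w_Q^\top\psi_Q.$$

Write $\langle r,h\rangle:=\mathbb E_P[(y-\hat g(x))h(x)]$ for the correlation of $h$ with the residual. The error splits into a coarse part and one part for each fine level.

**Lemma 3.9 (Error decomposition).** For every $f\in\mathcal H$,

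$$L(\hat f)-L(f)\le C\rho+2\underbrace{\Big(L(\hat g)-\min_{v\in\mathcal V}L(g_v)\Big)}_{\mathsf{Coarse}}+\sum_{j=J+1}^{2J}\underbrace{\Big(2\langle r,D_j-\tilde h_j\rangle+\omega_j^{-1}\|\tilde h_j\|^2\Big)}_{\mathsf{Fine}_j}.$$

*Proof.* For every $h$,

$$L(\hat g+h)=L(\hat g)-2\langle r,h\rangle+\|h\|^2.\tag{2}$$

Both $f_J$ and $\hat g$ have the form $g_v$ with $v\in\mathcal V$, and so does their midpoint. Applying (2) to the midpoint gives $\langle r,f_J-\hat g\rangle\le\mathsf{Coarse}+\frac14\|f_J-\hat g\|^2$. Hence

$$\begin{aligned}L(\hat g)-L(f)&=2\langle r,f_J-\hat g\rangle+2\langle r,f-f_J\rangle-\|f-\hat g\|^2\\&\le2\,\mathsf{Coarse}+\|f-f_J\|^2+2\langle r,f-f_J\rangle\\&\le2\,\mathsf{Coarse}+(A^2+2RA)\rho+2\sum_{j=J+1}^{2J}\langle r,D_j\rangle.\end{aligned}$$

The first step is (2). The second uses $\frac12\|f_J-\hat g\|^2\le\|f-f_J\|^2+\|f-\hat g\|^2$. The third uses Lemma 3.3 at levels $J$ and $2J$.

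Finally, apply (2) to $h=\sum_j\tilde h_j$. Cauchy–Schwarz gives $\|h\|^2\le\sum_j\omega_j^{-1}\|\tilde h_j\|^2$. ∎

## 4 Main Results

Section 4.1 gives the law for model size, and Section 4.2 gives the law for memorization. Here $n$ is the total number of samples.

### 4.1 Scaling Law for Model Size

**Theorem 4.1 (Scaling law for model size).** Let $p\ne2$ and $1\le B\le n$. Then

$$\mathcal R_{\mathsf{Size}}(n,B)=\Theta\Big(n^{-2/(p+2)}+B^{-1/q}+(nB)^{-1/(2q+1)}\Big).$$

For $p=2$ the lower bound holds as stated, and the upper bound holds with $B/\log^{12}(2n)$ in place of $B$ on the right.

*Proof.* The lower bound follows from Lemma 7.5 and (1).

For the upper bound, apply Lemma 6.3 with block size $\lfloor n/3\rfloor$, budget $\min\{B,\lfloor n/3\rfloor\}$, and the largest $J$ that satisfies (4) and (5). One of these conditions fails for $J+1$, whose target error is $4^{-s}\rho$. So $\rho$ is at most a constant times the claimed bound. For $p=2$ we also use $J=O(\log2n)$, which follows from (4).

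If $n<3$ or no $J$ qualifies, the claimed bound is $\Omega(1)$. The zero predictor has regret at most $1$, so it suffices. ∎

For $p<2$, the product term is dominated by the sum of the other two. Taking $B=n$ identifies the benchmark against which we measure optimality.

**Corollary 4.2 (Unconstrained rate).** For every $p>0$, $\mathcal R^*(n)=\Theta(n^{-2/\max\{p+2,\,2p-1\}})$.

*Proof.* For the upper bound, take $B=n$ in Theorem 4.1. If $p\le2$, its last two terms are polynomially smaller than the first. If $p>2$, then $n^{-1/(p-1)}\le n^{-2/(2p-1)}$. The lower bound is Part 1 of Lemma 7.5 with $B=\infty$. ∎

The product of model size and sample size is the usual proxy for training cost. We next optimize under this proxy.

**Corollary 4.3 (Optimal allocation).** Let $p\ne2$. The least regret subject to $nB\le F$ is $\Theta(F^{-1/(2q+1)})$. An allocation with $nB=\Theta(F)$ attains it exactly in the following cases.

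- Part 1. For $p<2$, when $B=\Theta(F^{p/(2p+2)})$.
- Part 2. For $p>2$, when $B=\Omega(F^{(p-1)/(2p-1)})$ and $B=O(F^{\min\{1/2,\,(3p-4)/(4p-2)\}})$.

*Proof.* By Corollary 4.2 and (1), Theorem 4.1 extends to all $B\ge1$ with $\min\{B,n\}$ on the right. So regret $O(\rho)$ is attainable exactly when

$$n=\Omega(\rho^{-\max\{p+2,\,2q+1\}/2}),\qquad B=\Omega(\rho^{-q}),\qquad nB=\Omega(\rho^{-(2q+1)}).$$

Substitute $\rho=F^{-1/(2q+1)}$ and $n=\Theta(F/B)$. ∎

For Lipschitz functions in three dimensions, every size between $F^{2/5}$ and $F^{1/2}$ is therefore optimal up to constants.

### 4.2 Scaling Law for Memorization

**Theorem 4.4 (Scaling law for memorization).** Let $p\ne2$ and $1\le B\le n$. Then both $\mathcal R_{\mathsf{Mem}}(n,B)$ and $\mathcal R_{\mathsf{Info}}(n,B)$ are

$$\Theta\Big(n^{-2/(p+2)}+(nB)^{-1/(2q+1)}\Big).$$

For $p=2$ the statement holds with the same modification as in Theorem 4.1.

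*Proof.* The lower bound follows from Part 1 of Lemma 7.5 and (1). For the upper bound, repeat the proof of Theorem 4.1 with the noisy learner, which needs only (4). ∎

Call a sequence of learners *rate-optimal* if its regret is $O(\mathcal R^*(n))$.

**Corollary 4.5 (The cost of optimality).** Define

$$B^*(n):=\begin{cases}n^{p/(p+2)},&p\le2,\\ n^{(3p-4)/(p+2)},&2\le p\le3,\\ n,&p\ge3.\end{cases}$$

- Part 1. Every rate-optimal sequence of learners has $\mathsf{Mem}=\Omega(B^*(n))$ for large $n$.
- Part 2. Some rate-optimal sequence has $\mathsf{Size}=O(B^*(n))$, with an extra factor $\log^{12}(2n)$ if $p=2$.

In particular, memorizing $\Omega(n)$ bits of label noise is necessary if and only if $d\ge3s$.

*Proof.* Let $\rho=\mathcal R^*(n)$. Corollary 4.2 gives $B^*(n)=\Theta(\rho^{-(2q+1)}/n)$, so Part 1 follows from Theorem 4.4. It also gives $n=O(\rho^{-(q+1)})$. Hence $B^*(n)=\Omega(\rho^{-q})$, and Part 2 follows from Theorem 4.1. ∎

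This corollary also rules out any additive law when $p>2$. An additive law would give $\mathcal R_{\mathsf{Size}}(n,B)=O(\mathcal R^*(n)+B^{-1/q})$, by letting each resource tend to infinity in turn. Then $\mathcal R^*(n)^{-q}$ bits would be enough for the optimal rate. For $p>2$ this is polynomially less than $B^*(n)$.

## 5 Coarse Error Bounds

Section 5.1 analyzes the random draw in the first step of the learner. Section 5.2 accounts for the rounding.

### 5.1 Error and Information of the Gibbs Draw

We use a PAC-Bayesian argument with Catoni's distribution-dependent prior [Cat07].

**Lemma 5.1 (Gibbs draw).** Suppose $\lambda\le n/(32R^2)$. Then the vector $v$ of Definition 3.8 satisfies:

- Part 1. $\mathbb EL(g_v)-\min_{u\in\mathcal V}L(g_u)\le2k/\lambda$.
- Part 2. $I(v;S_1)\le32R^2\lambda k/n$.

*Proof.* Let $v^*$ minimize $L(g_u)$ over $u\in\mathcal V$. Put $\ell_u:=(y-g_u(x))^2-(y-g_{v^*}(x))^2$. Let $\mathcal E(u)$ and $\hat{\mathcal E}(u)$ be its population and empirical means, and let $\Delta:=\mathcal E-\hat{\mathcal E}$.

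Since $\mathcal V$ is convex, $\mathcal E(u)\ge\|g_u-g_{v^*}\|^2$. Hence $\mathbb E\ell_u^2\le4R^2\mathcal E(u)$, and also $|\ell_u|\le R^2$. Apply the inequality $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to $z=2\lambda\ell_u/n$. Independence of the samples gives, for each fixed $u$,

$$\mathbb E\exp\big(2\lambda\Delta(u)-16R^2\lambda^2\mathcal E(u)/n\big)\le1.\tag{3}$$

Let $\hat\pi\propto e^{-\lambda\hat{\mathcal E}}$ be the law of $v$ given $S_1$, and let $\pi\propto e^{-\lambda\mathcal E}$. Set

$$\delta:=\mathbb E\,\mathcal E(v),\qquad G:=\mathbb E\,\Delta(v),\qquad H:=\mathbb E\,\mathrm{KL}(\hat\pi\|\pi).$$

Jensen's inequality gives

$$\mathrm{KL}(\hat\pi\|\pi)=\lambda\mathbb E_{\hat\pi}\Delta-\log\mathbb E_\pi e^{\lambda\Delta}\le\lambda\mathbb E_{\hat\pi}\Delta-\lambda\mathbb E_\pi\Delta.$$

The last term has mean zero over $S_1$, so $H\le\lambda G$. Fact A.1, Jensen's inequality and (3) give $2\lambda G-16R^2\lambda^2\delta/n\le H$. Together these imply $G\le16R^2\lambda\delta/n\le\delta/2$.

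By Fact A.2 and $\hat{\mathcal E}(v^*)=0$, we have $\mathbb E_{\hat\pi}\hat{\mathcal E}\le k/\lambda$. So $\delta\le k/\lambda+\delta/2$, which is Part 1. For Part 2, Fact A.1 gives $I(v;S_1)\le H\le\lambda G\le16R^2\lambda^2\delta/n$. ∎

### 5.2 Upper Bound of the Coarse Error

**Lemma 5.2 (Coarse model).** Suppose $n\ge64k_0R^2\rho^{-(p+2)/2}$. Then:

- Part 1. $\mathbb E[\mathsf{Coarse}]\le C\rho$.
- Part 2. $I(\hat v;S_1)\le C\rho^{-(p+1)}/n$.
- Part 3. $\hat v$ can be stored in $C\rho^{-p/2}$ bits.

*Proof.* The hypothesis ensures that $\lambda=k/\rho$ satisfies the condition of Lemma 5.1.

**Part 1.** Unbiased rounding raises the expected loss by the variance of the prediction. The grid spacing at level $j$ is at most $2A\epsilon_J2^{-(J-j)}$. So this variance is at most $A^2\rho\sum_{j\le J}4^{-(J-j)}\le2A^2\rho$ at every input. Add $2k/\lambda=2\rho$.

**Part 2.** Data processing gives $I(\hat v;S_1)\le32R^2k^2/(n\rho)$.

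**Part 3.** The number of bits is at most $C\sum_{j\le J}m_j(J-j+1)\le Cm_J$. ∎

## 6 Fine Error Bounds

Section 6.1 bounds the error of one level before release. Section 6.2 describes the sketch. Section 6.3 combines the estimates.

### 6.1 Error of One Correction Level

Fix a level $J<j\le2J$ and condition on $\hat v$. For $Q\in\mathcal Q_j$, define

$$\mu_Q:=P(x\in Q),\qquad c_Q:=\mathbb E\hat c_Q,\qquad\bar\gamma_Q:=\mathbb E\gamma_Q.$$

Let $h_j:=\sum_Qw_Q^\top\psi_Q$ and $\Gamma_j:=\sum_Q\bar\gamma_Q\|c_Q\|_2^2$. The quantity $\Gamma_j$ is the expected correlation of the correction with the residual.

**Lemma 6.1 (One level).** For every $f\in\mathcal H$:

- Part 1. $2\mathbb E\langle r,D_j-h_j\rangle\le2A^2\epsilon_j^2/\eta_j-\Gamma_j$.
- Part 2. $\mathbb E\|h_j\|^2\le4\eta_j\Gamma_j+6R^2\eta_j^2m_j/n+R^2\kappa_j^2/n^2$.
- Part 3. $\mathbb E\|w_j\|_2^2\le\kappa_j\Gamma_j+R^2\kappa_j^2/n$.
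- Part 4. $\mathbb E\|w_j-\mathbb Ew_j\|_2^2\le2R^2\kappa_j^2/n$.

*Proof.* Cubes with $\mu_Q=0$ contribute nothing. For the others, $\gamma_Q$ and $\hat c_Q$ are independent, and

$$\gamma_Q\le\kappa_j,\qquad\|c_Q\|_2\le R\mu_Q,\qquad\mathbb E\|\hat c_Q-c_Q\|_2^2\le R^2\mu_Q/n.$$

**Part 1.** Independence gives $\mathbb E\langle r,h_j\rangle=\Gamma_j$. Moreover,

$$2\langle r,D_j\rangle=2\sum_Qc_Q^\top f_Q\le\Gamma_j+\sum_Q\frac{\|f_Q\|_2^2}{\bar\gamma_Q}\le\Gamma_j+\frac{A^2\epsilon_j^2}{\eta_j}\sum_Q\Big(\mu_Q+\frac1{m_j}\Big).$$

The second step is Young's inequality. The third uses Lemma 3.3 and Part 1 of Fact A.3. The last sum is at most $2$.

**Part 2.** The cubes are disjoint, so

$$\mathbb E\|h_j\|^2\le\sum_Q\mu_Q\,\mathbb E[\gamma_Q^2]\,\big(\|c_Q\|_2^2+R^2\mu_Q/n\big).$$

Split $\mathbb E[\gamma_Q^2]$ according to whether $N_Q\ge1$. By Parts 2 and 3 of Fact A.3, the events $N_Q\ge1$ contribute at most $4\eta_j\Gamma_j+6R^2\eta_j^2m_j/n$ in total. The event $N_Q=0$ contributes at most

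$$R^2\kappa_j^2\,\mu_Q\,e^{-n\mu_Q}\big(\mu_Q^2+\mu_Q/n\big)\le R^2\kappa_j^2\mu_Q/n^2,$$

because $(z^2+z)e^{-z}\le1$ for $z\ge0$. Sum over $Q$.

**Part 3.** Sum the bound $\mathbb E\|w_Q\|_2^2\le\kappa_j\bar\gamma_Q\|c_Q\|_2^2+\kappa_j^2R^2\mu_Q/n$.

**Part 4.** By independence and Part 4 of Fact A.3,

$$\mathbb E\|w_Q-\mathbb Ew_Q\|_2^2=\mathbb E[\gamma_Q^2]\,\mathbb E\|\hat c_Q-c_Q\|_2^2+\mathrm{Var}(\gamma_Q)\|c_Q\|_2^2\le2R^2\kappa_j^2\mu_Q/n.$$

Sum over $Q$. ∎

The correction need not estimate $D_j$. Whenever $D_j$ correlates well with the residual, $\Gamma_j$ is large, and the correction earns back what $D_j$ would have gained.

### 6.2 The Quantized Sketch

We combine CountSketch [CCF02] with stochastic quantization, as in [AGL+17].

**Lemma 6.2 (Quantized sketch).** Suppose that:

- $b\ge1$ is a power of two, and $0<\rho\le1\le M$.
- $w\in\mathbb R^D$ satisfies $\|w\|_1\le M$.

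Then $w$ has a randomized code of at most $4b+C\log(2DbM/\rho)$ bits, including all random seeds. The decoded vector $\tilde w$ satisfies, for every $i$,

$$\mathbb E\tilde w_i=w_i,\qquad\mathbb E(\tilde w_i-w_i)^2\le(2\|w\|_2^2+\rho^2)/b.$$

*Proof.* Draw $\chi:[D]\to[b]$ and $\xi:[D]\to\{\pm1\}$ independently, each from a uniform pairwise independent family. Affine maps over a binary field provide such families with $O(\log(2Db))$ seed bits.

Put $z_l:=\sum_{i:\chi(i)=l}\xi_iw_i$. Pairwise independence gives $\mathbb E\|z\|_2^2=\|w\|_2^2$. It also shows that $\xi_iz_{\chi(i)}$ has mean $w_i$ and variance at most $\|w\|_2^2/b$.

Let $T$ be the least integer power of two with $T\ge\max\{\|z\|_2,\rho\}$. Since $\|z\|_2\le M$, it takes at most $\log_2(M/\rho)+2$ values. Round each $\sqrt b\,z_l/T$ without bias to an adjacent integer $u_l$. Then

$$\sum_l|u_l|\le b+\sqrt b\,\|z\|_1/T\le2b.$$

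A unary code with one terminator and one sign bit per entry therefore uses at most $4b$ bits.

Decode $\tilde w_i:=\xi_iTu_{\chi(i)}/\sqrt b$. Rounding adds conditional variance at most $T^2/(4b)\le(\|z\|_2^2+\rho^2)/b$. ∎

Given a budget $B$, the sketched learner applies this code to $w_j$, with $b_j$ the power of two in $(\omega_jB/32,\ \omega_jB/16]$. Since $\sum_Q\|\hat c_Q\|_2\le R$, it can take $M=\max\{1,\sqrt{k_0}R\kappa_j\}$.

### 6.3 Upper Bound of the Regret

Let $\Lambda:=1$ if $p\ne2$, and $\Lambda:=J^{12}$ if $p=2$.

**Lemma 6.3 (Upper bound).** There is a constant $K\ge1$ with the following property. Suppose $1\le B\le n$ and

$$n\ge K\rho^{-(p+2)/2},\qquad nB\ge K\Lambda\rho^{-(2q+1)}.\tag{4}$$

- Part 1. The noisy learner has $\mathsf{Reg}\le C\rho$ and $\mathsf{Info}\le B$.
- Part 2. The sketched learner has $\mathsf{Reg}\le C\rho$ and $\mathsf{Size}\le B$, provided that also
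$$B\ge K\Lambda\rho^{-q}.\tag{5}$$

*Proof.* The constants $C$ below do not depend on $K$, which is chosen last and is large enough for Lemma 5.2.

**Parameter estimates.** We first show that

$$\eta_j\le\frac{\omega_j}8,\qquad\kappa_j\le C\omega_j^2\sqrt\Lambda\,\rho^{-q},\qquad\eta_j^2m_j\le C\omega_j^2\rho n.\tag{6}$$

For the first bound, $\eta_j/\omega_j\le16\tau(j-J)^44^{-s(j-J)}\le1/8$.

For the second, write $\kappa_j/\omega_j^2=\tau\epsilon_j^{2-p}\omega_j^{-3}/\rho$.

- If $p<2$, then $\epsilon_j^{2-p}=\rho^{1-p/2}2^{-s(2-p)(j-J)}$. The geometric factor absorbs $\omega_j^{-3}\le64(j-J)^6$.
- If $p>2$, then $\epsilon_j^{2-p}=\rho^{2-p}2^{-s(p-2)(2J-j)}$. The geometric factor absorbs $\omega_j^{-3}\le64(2J+1-j)^6$.
- If $p=2$, use $\omega_j^{-3}\le64J^6$.

For the third, write $\eta_j^2m_j/(\omega_j^2\rho)=\tau^2\epsilon_j^{4-p}\omega_j^{-4}\rho^{-3}$. If $p<4$, geometric decay in $j-J$ bounds this by $C\rho^{-(p+2)/2}\le Cn$. If $p\ge4$, it is at most $CJ^8\rho^{1-p}\le C\rho^{1/2-p}\le Cn$, because $n^2\ge nB\ge\rho^{1-2p}$.

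Combining (4) and (6) gives

$$\kappa_j^2\le C\omega_j^4\rho\,nB/K.\tag{7}$$

**The fine error.** Condition on $\hat v$. The release is unbiased, so Parts 1 and 2 of Lemma 6.1, together with (6), (7) and $B\le n$, give

$$\mathbb E[\mathsf{Fine}_j]\le C\omega_j\rho-\Gamma_j/2+\omega_j^{-1}\mathbb E\|\tilde h_j-h_j\|^2.\tag{8}$$

Suppose the right side of (8) is at most $C\omega_j\rho$ for every $j$. Then Lemmas 3.9 and 5.2 give regret at most $C\rho$, since $\sum_j\omega_j\le1$. It remains to check this, and the cost, for each learner.

**Part 1.** The last term of (8) is at most $\omega_j\rho$, which proves the regret bound.

Given $\hat v$, compare the law of the release with the Gaussian of the same covariance centered at $(\mathbb E[w_j\mid\hat v])_j$. This yields

$$\begin{aligned}I(U;S)&\le I(\hat v;S_1)+\sum_j\frac{\mathbb E\|w_j-\mathbb E[w_j\mid\hat v]\|_2^2}{2\omega_j^2\rho}\\&\le\frac{C\rho^{-(p+1)}}n+\sum_j\frac{R^2\kappa_j^2}{n\omega_j^2\rho}\\&\le CB/K.\end{aligned}$$

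The first step uses the chain rule and Fact A.1. The second uses Lemma 5.2 and Part 4 of Lemma 6.1. The third uses (4), (7) and $2q+1\ge p+1$. The result is at most $B$ for large $K$.

**Part 2.** By (5), $\omega_jB\ge K4^{Jsq}/(4J^2)\ge16$ for large $K$, so $b_j\ge1$. Each input meets only $k_0$ coordinates of level $j$. Lemma 6.2 and Part 3 of Lemma 6.1 therefore give

$$\omega_j^{-1}\mathbb E\|\tilde h_j-h_j\|^2\le\frac{32k_0}{\omega_j^2B}\Big(2\kappa_j\Gamma_j+\frac{2R^2\kappa_j^2}n+\rho^2\Big).$$

By (5) and (6), the first term is at most $C\Gamma_j/K\le\Gamma_j/2$. By (7), the second is at most $C\omega_j\rho$. So is the third, because $\rho\,\omega_j^{-3}\le64J^64^{-Js}\le C$. With (8), this proves the regret bound.

The coarse model takes $C\rho^{-p/2}\le CB/K$ bits. The tables take $\sum_j4b_j\le B/4$ bits. The seeds and scales take $CJ(J+\log B)\le C\log^2(2B)$ bits, since (5) gives $J\le C\log(2B)$. As $B\ge K$, the total is at most $B$ for large $K$. ∎

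## 7 Lower Bounds

One family of priors gives all the lower bounds. Section 7.1 defines it and proves two properties. Section 7.2 bounds what a learner can gain over the zero predictor. Section 7.3 compares this with the gain of $\mathcal H$.

### 7.1 Signal Hidden among Noisy Points

**Definition 7.1 (Hard prior).** Fix $m\ge2$, $\beta\in(0,1]$, and the points $z_i$ of Lemma 3.3. Draw independently:

- $\theta_1,\dots,\theta_m$, each uniform on $[-\beta,\beta]$.
- $\nu\sim\mathrm{Dirichlet}(n/m,\dots,n/m)$.

The data distribution is

$$P(z_i,y):=\frac14\Big(\nu_i+\frac{1+y\theta_i}m\Big),\qquad i\in[m],\ y\in\{\pm1\}.$$

Equivalently, each example has a hidden fair bit $e_t$. If $e_t=0$, its input is a uniform point $z_i$ and its label has mean $\theta_i$. If $e_t=1$, its input is drawn from $\nu$ and its label is a fair sign.

Fix a learner. Clipping its predictions to $[-1,1]$ increases neither its loss nor its costs, so assume $|\hat f|\le1$. Expectations in this section include the prior. For a fresh example $(x,y)$, put

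$$\Xi:=\mathbb E[y\hat f(x)]=\frac1{2m}\sum_i\mathbb E[\theta_i\hat f(z_i)],\qquad V:=\mathbb E[\hat f(x)^2]=\frac12\sum_i\mathbb E\Big[\Big(\nu_i+\frac1m\Big)\hat f(z_i)^2\Big].\tag{9}$$

The Dirichlet component makes large predictions at training points expensive at test time, even when $m\gg n$.

**Lemma 7.2 (Training points carry test mass).** $\mathbb E\sum_{t=1}^n\hat f(x_t)^2\le20nV$.

*Proof.* Let $n_i:=\sum_te_t\mathbf 1[x_t=z_i]$. Given $\theta$, $S$ and the hidden bits, $\nu$ is Dirichlet with parameters $n/m+n_i$, and is independent of $\hat f$. So $\nu_i$ has conditional mean at least $n_i/(2n)$. By (9),

$$V\ge\frac1{4n}\sum_t\mathbb E[e_t\hat f(x_t)^2].$$

Now fix $t$. Condition on $\theta$ and on the other examples with their hidden bits. The conditional mean of $\nu_i$ is at least $1/(2m)$. Hence the outcome $(e_t,x_t,y_t)=(1,z_i,y)$ has probability at least $1/(8m)$, while $(0,z_i,y)$ has probability at most $1/(2m)$.

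Bayes' rule and averaging give $\mathbb E[e_t\mid S]\ge1/5$. The claim follows because $e_t$ and $\hat f$ are independent given $S$. ∎

The next identity is a fingerprinting lemma [BUV14, DSS+15], in the score form of [CWZ23]. It says that test correlation can be obtained only by correlating with the training noise. For $x_t=z_i$, define

$$\zeta_t:=\frac{(\beta^2-\theta_i^2)\,y_t}{m\nu_i+1+y_t\theta_i}.$$

**Lemma 7.3 (Fingerprinting).**

- Part 1. Given $(\theta,\nu,X)$, the $\zeta_t$ are independent, have mean zero, and satisfy $|\zeta_t|\le2\beta^2$.
- Part 2. $\Xi=\frac1{4m}\mathbb E\sum_t\zeta_t\hat f(x_t)$.

*Proof.* **Part 1.** Given $x_t=z_i$, the probability of label $y$ is proportional to $m\nu_i+1+y\theta_i$. So $\zeta_t$ has mean zero. The bound follows from $\beta+|\theta_i|\le2\beta$ and $\beta-|\theta_i|\le\beta(1-|\theta_i|)$.

**Part 2.** The function $G_i:=\mathbb E[\hat f(z_i)\mid\theta,\nu]$ is a polynomial in $\theta_i$. We have

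$$\mathbb E[\theta_iG_i]=\frac12\mathbb E\big[(\beta^2-\theta_i^2)\,\partial_{\theta_i}G_i\big]=\frac12\mathbb E\Big[\hat f(z_i)\sum_{t:x_t=z_i}\zeta_t\Big].$$

The first step is integration by parts on $[-\beta,\beta]$. The second differentiates the likelihood of $S$. Sum over $i$ and use (9). ∎

### 7.2 Upper Bound of the Gain

Define $\mathsf{Gain}:=\mathbb E[L(0)-L(\hat f)]=2\Xi-V$.

**Lemma 7.4 (Gain of a learner).** Under the prior of Definition 7.1:

- Part 1. Every learner has $\mathsf{Gain}\le\beta^4n/(2m)$.
- Part 2. If $\mathsf{Mem}\le B$, then $\mathsf{Gain}\le10\beta^4n\bar B/m^2$, where $\bar B:=\min\{B,n\}$.
- Part 3. If $\mathsf{Size}\le B$, then $\mathsf{Gain}\le\beta^2B/m$.

*Proof.* A bound $\Xi\le\sqrt{uV}$ implies $\mathsf{Gain}\le u$. We prove three such bounds. By (9), $\mathbb E\sum_i\hat f(z_i)^2\le2mV$.

**Part 1.** Let $Z_i:=\sum_{t:x_t=z_i}\zeta_t$. Lemma 7.3 gives $\mathbb E\sum_iZ_i^2\le4\beta^4n$. By Cauchy–Schwarz,

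$$\Xi=\frac1{4m}\mathbb E\sum_i\hat f(z_i)Z_i\le\frac1{4m}\sqrt{2mV\cdot4\beta^4n}=\sqrt{\frac{\beta^4n}{2m}V}.$$

**Part 2.** The labels are binary, so $I(U;Y\mid X)\le\bar B$ for every distribution in the prior. Condition on $(\theta,\nu,X)$, and apply Lemma 3.4 to $W=(\hat f(x_t))_t$ and $Z=(\zeta_t)_t$. These are functions of $U$ and of $Y$, respectively. Averaging by Cauchy–Schwarz and using Lemma 7.2, we get

$$\Xi\le\frac{2\beta^2}{4m}\sqrt{2\bar B\cdot20nV}=\sqrt{\frac{10\beta^4n\bar B}{m^2}V}.$$

**Part 3.** Here $I(U;\theta)\le B$. Apply Lemma 3.4 to $W=(\hat f(z_i))_i$ and $Z=\theta$. By (9),

$$\Xi\le\frac\beta{2m}\sqrt{2B\cdot2mV}=\sqrt{\frac{\beta^2B}mV}.\qquad∎$$

### 7.3 Lower Bound of the Regret

**Lemma 7.5 (Lower bound).** Let $p>0$, $n\ge1$, $B\in[1,\infty]$ and $\bar B=\min\{B,n\}$.

- Part 1. If $\mathsf{Mem}\le B$, then $\mathsf{Reg}=\Omega\big(n^{-2/(p+2)}+(n\bar B)^{-1/(2q+1)}\big)$.
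- Part 2. If $\mathsf{Size}\le B<\infty$, then $\mathsf{Reg}=\Omega(B^{-1/q})$.

*Proof.* Let $\epsilon:=am^{-1/p}\le1/4$, and take $\beta\in\{4\epsilon,1\}$. By Lemma 3.3, some $f_\theta\in\mathcal H$ has $f_\theta(z_i)=\epsilon\,\mathrm{sign}(\theta_i)$ for all $i$. It satisfies

$$\mathbb E[L(0)-L(f_\theta)]=\epsilon\beta/2-\epsilon^2\ge\epsilon\beta/4.$$

The worst-case regret is at least its average under the prior, so $\mathsf{Reg}\ge\epsilon\beta/4-\mathsf{Gain}$.

In each row below, take $m=\lceil K_1m_*\rceil$ for a large constant $K_1\ge2$. The third column then ensures $\mathsf{Gain}\le\epsilon\beta/8$, and therefore $\mathsf{Reg}\ge\epsilon\beta/8$. The rows with $\beta=1$ are used only when $p\ge2$.

| Lemma 7.4 | $\beta$ | $\mathsf{Gain}/(\epsilon\beta)$ is at most | $m_*$ | Order of $\epsilon\beta$ |
|---|---|---|---|---|
| Part 1 | $4\epsilon$ | $Cn\,m^{-1-2/p}$ | $n^{p/(p+2)}$ | $n^{-2/(p+2)}$ |
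| Part 2 | $4\epsilon$ | $Cn\bar B\,m^{-2-2/p}$ | $(n\bar B)^{p/(2p+2)}$ | $(n\bar B)^{-1/(p+1)}$ |
| Part 2 | $1$ | $Cn\bar B\,m^{-2+1/p}$ | $(n\bar B)^{p/(2p-1)}$ | $(n\bar B)^{-1/(2p-1)}$ |
| Part 3 | $4\epsilon$ | $CB\,m^{-1}$ | $B$ | $B^{-2/p}$ |
| Part 3 | $1$ | $CB\,m^{-1+1/p}$ | $B^{p/(p-1)}$ | $B^{-1/(p-1)}$ |

The first three rows prove Part 1, and the last two prove Part 2. ∎

The prior does not depend on the learner. So the size bounds remain true if the learner and decoder share free randomness, such as a frozen random feature map: apply them to each value of that randomness.

## 8 Conclusion

We determined how the minimax regret of agnostic Hölder regression depends on samples, model size and memorized noise. There are two thresholds. At $d=2s$, the law in size and samples stops being additive. From $d=3s$ on, every rate-optimal learner retains, on some distribution, a constant amount of information about the noise per training label. A coarse model with hashed corrections attains the size law, and the same corrections with Gaussian noise attain the information law.

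Three questions remain. At $d=2s$, our constrained bounds differ by logarithmic factors. Our learner uses the value of $s$, and we have not studied the cost of adapting to it. Finally, our budget concerns the stored predictor, so the optimal time and working memory during training are not determined here.

## Appendix

**Roadmap.** Appendix A records the elementary facts used above. Appendix B lists further sources of our techniques.

### A Basic Facts

**Fact A.1 (Change of measure).** For probability measures $\pi,\pi'$ and bounded measurable $F$, the Donsker–Varadhan inequality states that

$$\mathbb E_{\pi'}F\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^F.$$

Also, $I(U;S)\le\mathbb E\,\mathrm{KL}(P_{U\mid S}\|\pi)$ for every fixed $\pi$.

**Fact A.2 (Gibbs measures; compare [KV06]).** Let $F$ be convex and continuous on a convex body $\mathcal V\subset\mathbb R^k$. If $\pi\propto e^{-\lambda F}$ on $\mathcal V$, then $\mathbb E_\pi F\le\min F+k/\lambda$.

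*Proof.* Translate so that the minimum is $F(0)=0$, and let $Z(\lambda):=\int_{\mathcal V}e^{-\lambda F}$. For $u\ge1$, we have $\mathcal V/u\subset\mathcal V$ and $uF(v/u)\le F(v)$. Hence $Z(u\lambda)\ge u^{-k}Z(\lambda)$. Take logarithms and differentiate from the right at $u=1$. ∎

**Fact A.3 (Binomial step sizes).** Let $N\sim\mathrm{Bin}(n,\mu)$ with $\mu>0$. For $\eta,m>0$, put $\gamma(i):=\eta/(i/n+1/m)$ and $\kappa:=\eta m$. Then:

- Part 1. $\mathbb E\gamma(N)\ge\eta/(\mu+1/m)$.
- Part 2. $\mu\,\mathbb E[\gamma(N)^2\mathbf 1_{N\ge1}]\le4\eta\,\mathbb E\gamma(N)$.
- Part 3. $\mu^2\,\mathbb E[\gamma(N)^2\mathbf 1_{N\ge1}]\le6\eta^2$.
- Part 4. $\mathrm{Var}\,\gamma(N)\le\kappa^2/(n\mu)$.

*Proof.* **Part 1** is Jensen's inequality.

**Part 2.** Let $N'\sim\mathrm{Bin}(n+1,\mu)$. Then $(n+1)\mu\Pr[N=i]=(i+1)\Pr[N'=i+1]$, so

$$\mu\,\mathbb E[\gamma(N)^2\mathbf 1_{N\ge1}]=\frac{\mathbb E[N'\gamma(N'-1)^2\mathbf 1_{N'\ge2}]}{n+1}\le4\eta\,\mathbb E\gamma(N')\le4\eta\,\mathbb E\gamma(N).$$

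The second step uses $\gamma(i-1)\le2\gamma(i)$ for $i\ge2$ and $i\gamma(i)\le\eta n$. The third holds because $\gamma$ is decreasing.

**Part 3.** For $i\ge1$, we have $\gamma(i)^2\le6\eta^2n^2/((i+1)(i+2))$. Applying the identity of Part 2 twice gives $\mathbb E[1/((N+1)(N+2))]\le1/(n\mu)^2$.

**Part 4.** Since $\gamma(i)=\kappa/(1+mi/n)$, we have $|\gamma(N)-\gamma(n\mu)|\le\kappa|N/n-\mu|/\mu$. Square and take expectations. ∎

### B More Related Work

**Information lower bounds.** Fingerprinting was developed for privacy lower bounds [BUV14, DSS+15]. Livni [Liv23] and Attias et al. [ADH+24] used it to bound information measures from below. Random frequencies over rare points are central to Feldman's model [Fel20]. In Lemma 7.2, random frequencies serve to compare the training and test norms of an arbitrary predictor.

**Compressed predictors.** Unbiased randomized codes for predictors underlie the approximate description length of [DG19]. Storing a multiscale grid model with one hash table per level resembles the architecture of [MESK22].
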